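\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hr}{H_{\mathrm r}}
\newcommand{\kr}{\kappa_{\mathrm r}}
\newcommand{\bchi}{\bar\chi}
\DeclareMathOperator{\dist}{\mathbf{dist}}
\DeclareMathOperator{\proj}{\mathbf{proj}}
\DeclareMathOperator{\td}{td}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How Well Conditioned Can a Large Linear Program Be?\\
Sharp Limits for Feasibility Polishing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear programming (LP) solver PDLP rescales the constraint matrix $A$ and removes constraint violations by feasibility polishing. The iteration bound for polishing is proportional to $\kappa=\|A\|_2/H(A)$, where $H(A)$ is a Hoffman constant that is uniform in the right-hand side. We ask how small preconditioning can make $\kappa$ when the LP is large.

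For equality constraints on $n$ bounded variables, the answer is exactly $\sqrt n$. Unless the system splits into independent subsystems, $\kappa\ge\sqrt n$ after any row transformation and any column scaling. The value $\sqrt n$ can be reached if and only if the columns form a series--parallel matroid. The same statement holds for the Dikin--Stewart--Todd condition number $\bchi$.

For the ranged constraints that PDLP accepts, a second obstruction is often much larger. If rows and columns have at most $\Delta$ nonzeros, then the corresponding condition number is at least $1/(4\Delta)$ times the minimum height of an elimination tree. It therefore grows linearly with the size of the LP on every sparse expander pattern, whatever the values of the nonzeros. Both obstructions are felt by the algorithm: for every matrix there is a right-hand side on which polishing with fixed step sizes needs more than $\kappa$ iterations to halve the violation.
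\end{abstract}

\section{Introduction}

First-order methods are used for linear programs (LPs) that are too large for matrix factorizations. Their iterations are cheap, and the number of iterations is governed by condition numbers. The dimension does not appear in the usual bounds, which suggests that a well-conditioned LP can be solved in few iterations however large it is.

PDLP \cite{pdlp} provides a clean setting in which to examine this idea. It is based on the primal-dual hybrid gradient method (PDHG). It rescales the rows and columns of the constraint matrix $A$, and it obtains nearly feasible solutions by \emph{feasibility polishing}, that is, by running restarted PDHG with the objective set to zero. Applegate et al.\ \cite[Appendix C]{pdlp} bound the cost of polishing by $O(\kappa\log(1/\epsilon))$ iterations. Here $\kappa=\|A\|_2/H(A)$, and the Hoffman constant $H(A)$ depends on neither the right-hand side nor the objective. Their test problems have up to $1.2\times10^9$ variables, and most of them exhaust the memory of a barrier solver. This raises a question:
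\begin{quote}
\emph{How small can preconditioning make $\kappa$ for an LP that is very large, or hard to factorize?}
\end{quote}
Copies of a small LP placed side by side keep $\kappa$ bounded, so the question concerns LPs that do not split. As a concrete example, take the single constraint $x_1+\dots+x_n=b$ on $[0,1]^n$. Its matrix has ordinary condition number one. However, when all variables but one are held at their bounds, the remaining variable must repair the whole violation, and $\kappa=\sqrt n$. We show that no system on $n$ bounded variables that does not split is better conditioned than this one.

Our contributions are:
\begin{enumerate}
\item The sharp bound $\kappa\ge\sqrt n$, valid after any row transformation and column scaling, and a classification of the matrices for which it can be attained (Theorem~\ref{thm:main}). The proof gives a stronger bound that depends only on which sets of columns are bases.
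\item For ranged constraints, a lower bound that is linear in the height of the best elimination tree of a sparse matrix (Theorem~\ref{thm:pattern}). Thus sparse LPs with heavy fill-in have large Hoffman condition numbers.
\item For every matrix, an instance on which polishing with fixed step sizes is as slow as these bounds indicate (Theorem~\ref{thm:slow}).
\end{enumerate}
These results assume finite lower and upper bounds on the variables, and they concern the worst right-hand side. Section~\ref{sec:limits} shows that the first assumption cannot be dropped.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the condition numbers. Section~\ref{sec:limits} presents the square-root bound, Section~\ref{sec:factor} the connection with factorization, and Section~\ref{sec:slow} the slow instances. The appendices contain the proofs.

\subsection{Related literature}

\paragraph{Hoffman constants and first-order methods.}
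Hoffman's error bound \cite{hoffman} underlies the linear convergence of many first-order methods \cite{nng,ahll}. Cole et al.\ \cite{chtv} and Hinder \cite{hinder} derive upper bounds for matrices with small circuit imbalance and for totally unimodular matrices. Formulas for Hoffman constants in terms of nonsingular submatrices are classical \cite{ghr}. Pe\~na, Vera and Zuluaga \cite{pvz} identify a sign-invariant Hoffman constant with the measure $\chi$, and show that optimizing over changes of basis yields $\bchi$. Our Lemma~\ref{lem:hoffman} and inequality \eqref{eq:kappa-chi} are versions of these known facts.

\paragraph{Optimal scaling and size bounds.}
Qu et al.\ \cite{qu} minimize the ordinary condition number over diagonal scalings. Dadush et al.\ \cite{dhnv} approximately minimize $\bchi$, the parameter of the Vavasis--Ye algorithm \cite{vy}. The number of pairwise nonparallel columns is bounded in terms of the rank and the circuit imbalance in \cite{deprs}. Lemos and Oxley \cite{lo} prove that a connected matroid with $n\ge2$ elements has $n\le cc^*/2$, where $c$ and $c^*$ are its largest circuit and cocircuit sizes. Since $c,c^*\le\bchi^2$, this implies $\bchi\ge(2n)^{1/4}$, the best bound in terms of $n$ alone that we could extract from the literature.

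\paragraph{Well-conditioned submatrices.}
Goreinov, Tyrtyshnikov and Zamarashkin \cite{gtz} conjectured that every real $m\times n$ matrix with orthonormal rows has an $m\times m$ submatrix whose inverse has norm at most $\sqrt n$; see \cite{sp} for $m=2$. The work closest to ours is by Nesterenko \cite{nesterenko}. To show that the conjecture would be tight, he weighted each $2$-connected series--parallel graph so that \emph{every} basis has inverse norm exactly $\sqrt n$. The attainment part of Theorem~\ref{thm:main} is therefore due to him, and we include a short proof for completeness. Our part is the lower bound for all indecomposable matrices, and the proof that no other matroid attains it. These statements concern the worst basis, whereas the conjecture concerns the best one.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. The columns of the nonzero matrix $A\in\R^{m\times n}$ are $a_1,\dots,a_n$. We write $A_J$ for the submatrix with columns $J$, and $A_{IJ}$ for the one with rows $I$ and columns $J$. When $A$ has full row rank, a \emph{basis} is a set $B$ such that $A_B$ is square and nonsingular. Its \emph{tableau} is $T_B=A_B^{-1}A_{B^c}$. We abbreviate $S\cup\{j\}$ by $S+j$ and $B\setminus\{j\}$ by $B-j$.

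\paragraph{Feasibility problems.}
As in \cite{pdlp}, the feasible set is
\[
X_F=\{x\in\cX:\ \ell_c\le Ax\le u_c\},\qquad \cX=\{x:\ \ell_v\le x\le u_v\}.
\]
We assume throughout that $\ell_v<u_v$ are finite; the row bounds may be infinite. The violation of $x\in\cX$ is $\rho(x)=\dist(Ax,[\ell_c,u_c])$. Consider the error bound
\begin{equation}\label{eq:error}
H\dist(x,X_F)\le\rho(x)\qquad\text{for all }x\in\cX.
\end{equation}
For $A$ of full row rank, $H(A)$ is the largest $H$ such that \eqref{eq:error} holds for all feasible \emph{equality} constraints $\ell_c=u_c=b$. For any $A$, $\Hr(A)$ is the largest $H$ such that it holds for all feasible \emph{ranges} $\ell_c\le u_c$. Appendix~\ref{app:hoffman} verifies that
\begin{equation}\label{eq:formulas}
H(A)=\min_{B\text{ basis}}\sigma_{\min}(A_B),\qquad
\Hr(A)=\min_{A_{IJ}\text{ nonsingular}}\sigma_{\min}(A_{IJ}).
\end{equation}
In particular, neither constant depends on the box $\cX$.

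\paragraph{Condition numbers and preconditioning.}
Define
\[
\kappa(A)=\frac{\|A\|}{H(A)},\qquad \kr(A)=\frac{\|A\|}{\Hr(A)},\qquad
\bchi(A)=\max_{B}\|A_B^{-1}A\|=\max_B\sqrt{1+\|T_B\|^2}.
\]
PDLP replaces $A$ by $D_1AD_2$ with positive diagonal $D_1,D_2$. For equality constraints we allow more, namely $PAD$ with $P$ any nonsingular matrix and $D$ positive diagonal. The quantity $\bchi(PAD)$ does not depend on $P$, so \eqref{eq:formulas} gives
\begin{equation}\label{eq:kappa-chi}
\kappa(PAD)\ge\bchi(AD),\qquad\text{with equality if $PAD$ has orthonormal rows.}
\end{equation}

\paragraph{Indecomposable and series--parallel matrices.}
A matrix of full row rank is \emph{indecomposable} if no nonempty proper set $J$ of columns has $\operatorname{rank}A_J+\operatorname{rank}A_{J^c}=m$. This says that row operations cannot split $Ax=b$ into systems on disjoint sets of variables. Equivalently, the column matroid is connected: any two columns lie in a common \emph{circuit}, or minimal dependent set \cite{oxley}. The matrix is \emph{series--parallel} if its bases are the spanning trees of a graph built from two parallel edges by repeatedly doubling or subdividing an edge.

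\paragraph{PDHG.}
With zero objective and step sizes $\tau,\sigma>0$, the iteration for $Ax=b$ is
\begin{equation}\label{eq:pdhg}
x^{k+1}=\proj_{\cX}(x^k+\tau A^\T y^k),\qquad
y^{k+1}=y^k+\sigma\bigl(b-A(2x^{k+1}-x^k)\bigr).
\end{equation}
The version for ranges is given in \cite[Section 2]{pdlp}. We only use it when each row is an equality or has range $(-\infty,\infty)$. Rows of the second kind have $y_i=0$ and play no role.

\section{The limits of preconditioning}\label{sec:limits}

Fix a column index $e$. Let $\cB$ be the set of bases that avoid $e$, and let $\cS$ consist of the sets $S\not\ni e$ such that $S+e$ is a basis. Write $B\sim S$ if $S\subset B$. This defines a bipartite graph on $\cB\cup\cS$ whose edges are the pivots that bring $e$ into the basis. We call it the \emph{exchange graph}. Let $X\in\{0,1\}^{\cB\times\cS}$ be its biadjacency matrix and put $\lambda_e=\|X\|$. Preconditioning does not change the bases, so it does not change $\lambda_e$.

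\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$ be indecomposable, with $n\ge2$. For every nonsingular $P$, every positive diagonal $D$ and every column index $e$,
\[
\kappa(PAD)\ \ge\ \bchi(AD)\ \ge\ \sqrt{1+\lambda_e^2}\ \ge\ \sqrt n .
\]
If $A$ is series--parallel, then $\kappa(PAD)=\sqrt n$ for some $P$ and $D$. Otherwise $\inf_{P,D}\kappa(PAD)>\sqrt n$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, rests on two observations.
\begin{enumerate}
\item \textbf{If every basis is well conditioned, the exchange graph has small norm.} For $K>\bchi(A)^2$, the matrix $A_BA_B^\T-AA^\T/K$ is positive definite for each basis $B$. Removing one column from $B$ leaves a form with exactly one negative eigenvalue. The geometry of such forms supplies positive weights on the exchange graph that certify $\lambda_e^2\le K-1$.
\item \textbf{If the matrix is indecomposable, the exchange graph has large norm.} An analytic center gives a signed rescaling of the columns that places them in an affine hyperplane, with $a_e$ at the centroid of the others. The volumes of the resulting simplices certify $\lambda_e^2\ge n-1$.
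\end{enumerate}

\paragraph{Consequences.}
The value of $\bchi$ on a block diagonal matrix is its maximum over the blocks. Hence every system $Ax=b$ of full row rank splits, after row operations, into independent systems with at most $\kappa(A)^2$ variables each. The middle term of Theorem~\ref{thm:main} can be much larger than $\sqrt n$. For example, if every $m$ columns form a basis, the exchange graph is biregular with degrees $m$ and $n-m$, so $\kappa(PAD)^2\ge1+m(n-m)$.

\paragraph{One-sided bounds.}
The analysis in \cite[Appendix C]{pdlp} is written for the standard form $x\ge0$. Converting a box $[0,u_v]$ to that form does not remove the obstruction. The map $x\mapsto(x,u_v-x)$ multiplies distances by $\sqrt2$ and preserves violations, and the norm of the matrix does not decrease. The standard-form condition number is thus at least $\sqrt2\,\kappa(A)$.

Variables with no upper bound do behave differently. Take $A=[I,\,-I,\,M]$, where $M$ is square and bidiagonal with unit entries. This matrix is indecomposable. Under $x\ge0$, a residual $r=b-Ax$ is repaired by adding $(r^+,r^-,0)$ to $x$, so the standard-form condition number is at most $\|A\|\le\sqrt6$ in every dimension.

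\section{Polishing and sparse factorization}\label{sec:factor}

We now turn to ranged constraints and diagonal preconditioning, the setting of the PDLP code. The \emph{sparsity graph} $G$ of $A$ has a vertex for each row and each column, and an edge for each nonzero entry. Its \emph{treedepth} $\td(G)$ is defined recursively. It is $0$ for the graph with no vertices, the maximum over the components for a disconnected graph, and $1+\min_v\td(G-v)$ for a connected graph.

Interior-point methods factorize matrices $\left(\begin{smallmatrix}-\Theta_1&A^\T\\ A&\Theta_2\end{smallmatrix}\right)$ with positive diagonal $\Theta_1,\Theta_2$. These have an $LDL^\T$ factorization in every symmetric ordering \cite{vanderbei}, and $\td(G)$ is the least height of the resulting elimination tree \cite{bghk}. In an ordering of that height, each column of the factor has at most $\td(G)$ nonzeros.

\begin{theorem}\label{thm:pattern}
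Let $A\in\R^{m\times n}$ be nonzero, with sparsity graph $G$.
\begin{enumerate}
\item[(i)] If $G$ is connected, then $\kr(A)\ge\frac12\bigl(\sqrt{m+n-1}-1\bigr)$.
\item[(ii)] Let $\Delta\ge1$, and let $n_\Delta$ be the number of rows and columns with more than $\Delta$ nonzeros. Then
\[
\kr(A)\ \ge\ \frac{\td(G)-n_\Delta}{4\Delta}.
\]
\end{enumerate}
Both bounds depend only on $G$, so they also hold for every $D_1AD_2$.
\end{theorem}

The proof is in Appendix~\ref{app:pattern}. Part (i) follows from Theorem~\ref{thm:main}. Part (ii) combines a bound on the induced paths of $G$ with the path argument of Gy\'arf\'as \cite{gyarfas}, which Bacs\'o et al.\ \cite{bacso} used to bound the treewidth of graphs with no long induced path.

For bounded-degree expanders $\td(G)=\Omega(m+n)$, so part (ii) gives $\kr=\Omega(m+n)$. This order is best possible. The node--arc incidence matrix of a $3$-regular expander on $m$ nodes has $\td(G)=\Omega(m)$. It also has $\|A\|\le\sqrt6$ and, by total unimodularity, $\|A_{IJ}^{-1}\|\le m$, so $\kr\le\sqrt6\,m$.

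Read in the other direction, part (ii) provides a triangular factor with at most $(m+n)(n_\Delta+4\Delta\kr)$ nonzeros. When all rows and columns have boundedly many nonzeros, this is within a constant factor of the work in $\kr$ iterations of PDHG. Computing the factor may cost more, and PDHG retains its advantage in memory.

\section{Slow instances for feasibility polishing}\label{sec:slow}

A large condition number might only reflect a loose analysis. The next result, proved in Appendix~\ref{app:hoffman}, rules this out for every matrix. By \emph{restarted PDHG} we mean iteration \eqref{eq:pdhg} with fixed step sizes satisfying $\tau\sigma\|A\|^2\le1$, in which the current point may at any time be replaced by a convex combination of the points generated so far, and $y$ may at any time be reset to zero. This includes the algorithm analyzed in \cite[Appendix C]{pdlp}, with any restart length.

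\begin{theorem}\label{thm:slow}
For every $A$ of full row rank and every box $\cX$, there are a feasible right-hand side $b$ and points $x^0\in\cX\setminus X_F$, arbitrarily close to $X_F$, with the following property. Every point $x$ that restarted PDHG generates from $(x^0,0)$ in at most $\kappa(A)$ iterations satisfies
\[
\dist(x,X_F)>\tfrac12\dist(x^0,X_F)\qquad\text{and}\qquad\rho(x)>\tfrac12\rho(x^0).
\]
The same holds for every nonzero $A$, with ranges in place of $b$ and $\kr(A)$ in place of $\kappa(A)$.
\end{theorem}

Apply this to a preconditioned indecomposable matrix. Whichever preconditioner was chosen, some right-hand side forces more than $\sqrt n$ iterations before the violation of the preconditioned constraints is halved. For $n=10^9$ this exceeds $31{,}000$ iterations. The theorem does not cover PDLP's adaptive step sizes and primal weights.

\section{Conclusion}

For LPs with bounded variables, the Hoffman condition number necessarily grows with the size of the problem. Its least value over indecomposable equality systems is exactly $\sqrt n$, and only series--parallel systems reach that value. With ranged constraints and a sparse matrix, it is also at least proportional to the height of the best elimination tree.

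Polishing can be much faster than this in practice. The largest instance in \cite{pdlp} is solved in about $7{,}800$ passes over the matrix, although $\sqrt n>34{,}000$. For indecomposable LPs with bounded variables, no choice of preconditioner lets the uniform Hoffman bound account for such speed. An explanation would have to use the particular right-hand side, the warm start, one-sided constraints or adaptive steps.

\begin{thebibliography}{99}
\bibitem{pdlp} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy. PDLP: A practical first-order method for large-scale linear programming. arXiv:2501.07018, 2025.
\bibitem{ahll} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Mathematical Programming}, 201:133--184, 2023.
\bibitem{bacso} G.~Bacs\'o, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, Zs.~Tuza, and E.~J. van Leeuwen. Subexponential-time algorithms for maximum independent set in $P_t$-free and broom-free graphs. \emph{Algorithmica}, 81:421--438, 2019.
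\bibitem{bghk} H.~L. Bodlaender, J.~R. Gilbert, H.~Hafsteinsson, and T.~Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. \emph{Journal of Algorithms}, 18:238--255, 1995.
\bibitem{brylawski} T.~Brylawski. A combinatorial model for series-parallel networks. \emph{Transactions of the AMS}, 154:1--22, 1971.
\bibitem{chtv} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.
\bibitem{crapo} H.~H. Crapo. A higher invariant for matroids. \emph{Journal of Combinatorial Theory}, 2:406--417, 1967.
\bibitem{deprs} D.~Dadush, F.~Eisenbrand, R.~Pinchasi, T.~Rothvoss, and N.~Singer. Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301, 2025.
\bibitem{dhnv} D.~Dadush, S.~Huiberts, B.~Natura, and L.~A. V\'egh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252, 2019.
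\bibitem{gtz} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261:1--21, 1997.
\bibitem{gz} C.~Greene and T.~Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. \emph{Transactions of the AMS}, 280:97--126, 1983.
\bibitem{ghr} O.~G\"uler, A.~J. Hoffman, and U.~G. Rothblum. Approximations to solutions to systems of linear inequalities. \emph{SIAM Journal on Matrix Analysis and Applications}, 16:688--696, 1995.
\bibitem{gyarfas} A.~Gy\'arf\'as. Problems from the world surrounding perfect graphs. \emph{Zastosowania Matematyki}, 19:413--441, 1987.
\bibitem{hinder} O.~Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. \emph{Operations Research Letters}, 57:107199, 2024.
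\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.
\bibitem{lo} M.~Lemos and J.~Oxley. A sharp bound on the size of a connected matroid. \emph{Transactions of the AMS}, 353:4039--4056, 2001.
\bibitem{nng} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175:69--107, 2019.
\bibitem{nesterenko} Yu.~Nesterenko. About subspaces the most deviating from the coordinate ones. arXiv:2511.02387, 2025.
\bibitem{oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, 2nd edition, 2011.
\bibitem{pvz} J.~F. Pe\~na, J.~C. Vera, and L.~F. Zuluaga. Equivalence and invariance of the chi and Hoffman constants of a matrix. arXiv:1905.06366, 2019.
\bibitem{qu} Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.
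\bibitem{sp} R.~Sengupta and M.~Pautov. On the submatrices with the best-bounded inverses. arXiv:2604.05944, 2026.
\bibitem{vanderbei} R.~J. Vanderbei. Symmetric quasidefinite matrices. \emph{SIAM Journal on Optimization}, 5:100--113, 1995.
\bibitem{vy} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Mathematical Programming}, 74:79--120, 1996.
\bibitem{zaslavsky} T.~Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the AMS}, no.~154, 1975.
\end{thebibliography}

\appendix

\section{Hoffman constants and the slow instances}\label{app:hoffman}

\paragraph{The instance.}
Let $A_{IJ}$ be nonsingular with smallest singular value $s$. Choose unit vectors $\hat x\in\R^n$ and $\hat y\in\R^m$, supported on $J$ and $I$, such that $A_{IJ}\hat x_J=s\hat y_I$ and $A_{IJ}^\T\hat y_I=s\hat x_J$. Define $x^\star\in\cX$ by
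\[
x^\star_j=\begin{cases}
((\ell_v)_j+(u_v)_j)/2& j\in J,\\
(\ell_v)_j& j\notin J,\ a_j^\T\hat y\ge0,\\
(u_v)_j& j\notin J,\ a_j^\T\hat y<0.
\end{cases}
\]
Impose $(Ax)_i=(Ax^\star)_i$ for $i\in I$, and leave the other rows free. If $J$ is a basis, then all rows are equalities. Fix any $\delta>0$ such that $x^\star+\delta\hat x\in\cX$.

Every $x'\in X_F$ satisfies
\[
0=\hat y^\T A(x'-x^\star)=s\,\hat x^\T(x'-x^\star)+\sum_{j\notin J}(a_j^\T\hat y)(x'_j-x^\star_j)\ \ge\ s\,\hat x^\T(x'-x^\star).
\]
Hence $\|x^\star+\xi\hat x-x'\|\ge\hat x^\T(x^\star+\xi\hat x-x')\ge\xi$. Since $x^\star\in X_F$, we obtain
\begin{equation}\label{eq:ray}
\dist(x^\star+\xi\hat x,X_F)=\xi,\qquad \rho(x^\star+\xi\hat x)=s\xi\qquad(0\le\xi\le\delta).
\end{equation}

\begin{lemma}\label{lem:hoffman}
The formulas \eqref{eq:formulas} hold.
\end{lemma}

\begin{proof}
Equation \eqref{eq:ray} gives ``$\le$'' in both formulas. For the converse, take any feasible constraints and any $x\in\cX\setminus X_F$. Let $\bar x$ be the projection of $x$ onto $X_F$, and put $z=x-\bar x$. The optimality conditions give $z=A^\T y+r$, where $y$ is normal to $[\ell_c,u_c]$ at $A\bar x$ and $r$ is normal to $\cX$ at $\bar x$. Then $r^\T z\le0$ and $y^\T Az\le\|y\|\rho(x)$, so $\|z\|^2\le\|y\|\rho(x)$.

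By Carath\'eodory's theorem we may assume that the rows of $A$ indexed by $I=\operatorname{supp}y$, together with the unit vectors indexed by $\operatorname{supp}r$, are linearly independent. For equality constraints, apply that theorem modulo the row space of $A$ and let $I$ consist of all rows. In either case there is a set $J$, disjoint from $\operatorname{supp}r$, with $A_{IJ}$ nonsingular. Since $z_J=A_{IJ}^\T y_I$, we have $\sigma_{\min}(A_{IJ})\|y\|\le\|z\|$. Therefore $\sigma_{\min}(A_{IJ})\|z\|\le\rho(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Use the instance above for a submatrix that attains the relevant minimum in \eqref{eq:formulas}. Write $\kappa=\|A\|/s$, so that $\tau\sigma s^2\le\kappa^{-2}$. Start from $x^0=x^\star+\delta\hat x$. Let $Z_k$ be the set of pairs $(x^\star+\xi\hat x,\,-\zeta\hat y)$ with
\[
\delta\Bigl(1-\frac{k(k-1)}{2\kappa^2}\Bigr)\le\xi\le\delta,\qquad 0\le\zeta\le k\sigma s\delta .
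\]
These sets are convex, increase with $k$, and are preserved by resetting $y$ to zero. Also $(x^0,0)\in Z_0$, and $\xi>\delta/2$ on $Z_k$ whenever $k\le\kappa$. By \eqref{eq:ray}, it suffices to show that one iteration maps $Z_k$ into $Z_{k+1}$ when $k+1\le\kappa$.

Because $\zeta\ge0$, the primal step cannot move a coordinate $j\notin J$ into the box, and the projection returns it to $x_j^\star$. On $J$, the step replaces $\xi$ by $\xi^+=\xi-\tau s\zeta$, where
\[
\delta\ \ge\ \xi\ \ge\ \xi^+\ \ge\ \delta\Bigl(1-\frac{k(k-1)}{2\kappa^2}-\frac{k}{\kappa^2}\Bigr)=\delta\Bigl(1-\frac{(k+1)k}{2\kappa^2}\Bigr)>\frac\delta2 .
\]
So the projection does not change these coordinates. The dual step replaces $\zeta$ by $\zeta+\sigma s(2\xi^+-\xi)$, and $0\le2\xi^+-\xi\le\delta$. The new pair lies in $Z_{k+1}$.
\end{proof}

\section{Derivation of the square-root bound}\label{app:main}

In this appendix $A$ is indecomposable and $n\ge2$. In particular, no column is zero and no column belongs to every basis, so $\cB$ and $\cS$ are nonempty. For $B\in\cB$, define $g^B$ by $a_e=\sum_{j\in B}g^B_ja_j$. Then $B-j\in\cS$ if and only if $g_j^B\ne0$.

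\begin{lemma}\label{lem:upper}
$\bchi(A)^2\ge1+\lambda_e^2$.
\end{lemma}

\begin{proof}
Fix $K>\bchi(A)^2$, and for a set $J$ of columns put $M_J=A_JA_J^\T-AA^\T/K$. For every basis $B$ we have $\|A_B^{-1}A\|^2<K$, which is equivalent to $M_B\succ0$. We construct positive weights $p,q$ on the edges of the exchange graph such that
\begin{equation}\label{eq:weights}
\sum_{S:\,B\sim S}p(B,S)=1,\qquad \sum_{B:\,B\sim S}q(B,S)\le K-1,\qquad p(B,S)\,q(B,S)\ge1 .
\end{equation}
This suffices by the Schur test. Indeed, for unit vectors $\phi\in\R^{\cB}$ and $\psi\in\R^{\cS}$, the Cauchy--Schwarz inequality gives
\[
\sum_{B\sim S}|\phi_B\psi_S|\le\Bigl(\sum_{B\sim S}p(B,S)\phi_B^2\Bigr)^{1/2}\Bigl(\sum_{B\sim S}q(B,S)\psi_S^2\Bigr)^{1/2}\le\sqrt{K-1}.
\]
Thus $\lambda_e^2\le K-1$, and we let $K$ decrease to $\bchi(A)^2$.

\emph{The weights $q$.}
Fix $S\in\cS$ and write $N=M_S$. Let $y$ solve $A_S^\T y=0$ and $a_e^\T y=1$, and put $h_j=a_j^\T y$. Then $h_e=1$, and $h_j\ne0$ if and only if $S+j$ is a basis. Moreover,
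\begin{equation}\label{eq:Ny}
Ny=-\frac1K\sum_{j}h_ja_j,\qquad y^\T Ny=-\frac{\|h\|^2}{K}<0 .
\end{equation}
Since $N+a_ea_e^\T\succ0$, the form $N$ is positive definite on the hyperplane $a_e^\perp$. So $N$ has one negative eigenvalue and $m-1$ positive ones. Define $\Gamma_{ij}=-a_i^\T N^{-1}a_j$. If $h_j\ne0$, then $0<\det M_{S+j}=(1-\Gamma_{jj})\det N$. As $\det N<0$, this shows
\begin{equation}\label{eq:diag}
\Gamma_{jj}>1\qquad\text{whenever }h_j\ne0 .
\end{equation}
For a form with this signature, the set $\{z:z^\T Nz<0\}$ consists of two opposite convex cones. Two of its points $z,z'$ lie in the same cone if and only if $z^\T Nz'<0$. For $h_j\ne0$, the vector $z_j=-h_jN^{-1}a_j$ satisfies
\[
z_j^\T Nz_j=-h_j^2\Gamma_{jj}<0,\qquad z_j^\T Ny=-h_j^2<0 .
\]
Hence all these vectors lie in the same cone as $y$, and $h_j\Gamma_{ej}=-z_e^\T Nz_j>0$. For $B=S+j\in\cB$ set
\[
q(B,S)=h_j\Gamma_{ej}>0 .
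\]
Multiplying the first identity in \eqref{eq:Ny} by $a_e^\T N^{-1}$ gives $\sum_jh_j\Gamma_{ej}=K$. Therefore $\sum_{B}q(B,S)=K-\Gamma_{ee}$, which is less than $K-1$ by \eqref{eq:diag}.

\emph{The weights $p$.}
For $B\in\cB$ let $R_B=a_e^\T M_B^{-1}a_e>0$. For $S=B-j\in\cS$ set
\[
p(B,S)=\frac{g^B_j\;a_e^\T M_B^{-1}a_j}{R_B}.
\]
These numbers sum to one over $S$, because $\sum_{j\in B}g^B_ja_j=a_e$. Now fix an edge $B=S+j$, and use the quantities $N,y,h,\Gamma$ attached to $S$. The inner product of $a_e=\sum_{i\in B}g^B_ia_i$ with $y$ gives $g_j^Bh_j=1$. The Sherman--Morrison formula for $M_B=N+a_ja_j^\T$ gives
\[
a_e^\T M_B^{-1}a_j=\frac{\Gamma_{ej}}{\Gamma_{jj}-1},\qquad
R_B=\frac{\Gamma_{ej}^2}{\Gamma_{jj}-1}-\Gamma_{ee}.
\]
Consequently
\[
p(B,S)\,q(B,S)=\frac{\Gamma_{ej}^2}{(\Gamma_{jj}-1)R_B}=\frac{R_B+\Gamma_{ee}}{R_B}>1 .
\]
In particular $p(B,S)>0$, and \eqref{eq:weights} holds.
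\end{proof}

For the next lemma, a \emph{region} is a connected component of
\[
\{y\in\R^m:\ a_e^\T y=1,\ \ a_j^\T y\ne0\text{ for all }j\}.
\]
A region is determined by the signs of the numbers $a_j^\T y$. We use three classical results.
\begin{itemize}
\item If $A$ has full row rank and no zero column, the number of bounded regions equals Crapo's invariant $\beta$ of the column matroid \cite{zaslavsky,gz}. (For $m=1$ there is one region, a point.)
\item A connected matroid with at least two elements has $\beta\ge1$ \cite{crapo}.
\item Such a matroid has $\beta=1$ if and only if it is series--parallel \cite{brylawski}.
\end{itemize}

\begin{lemma}\label{lem:lower}
$\lambda_e^2\ge n-1$. If equality holds, then $A$ is series--parallel.
\end{lemma}

\begin{proof}
Choose any bounded region. Let $y$ be its analytic center, the maximizer of $\prod_{j\ne e}|a_j^\T y|$ over its closure. The product vanishes on the relative boundary, so $y$ lies in the region. Put $\tilde a_j=a_j/(a_j^\T y)$. Then $\tilde a_e=a_e$, and $\tilde a_j^\T y=1$ for all $j$. By stationarity, $\sum_{j\ne e}\tilde a_j$ is a multiple of $a_e$. Taking the inner product with $y$ identifies the multiple:
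\begin{equation}\label{eq:centroid}
\sum_{j\ne e}\tilde a_j=(n-1)\,a_e .
\end{equation}
Define positive vectors $w\in\R^{\cS}$ and $w'\in\R^{\cB}$ by $w_S=|\det\tilde A_{S+e}|$ and $w'_B=|\det\tilde A_B|$. By \eqref{eq:centroid} and the linearity of the determinant in one column,
\[
(n-1)w_S\le\sum_{j\ne e}\bigl|\det[\tilde A_S,\tilde a_j]\bigr|=(X^\T w')_S .
\]
For $B\in\cB$ we have $a_e=\sum_{j\in B}\tilde g^B_j\tilde a_j$ with $\tilde g_j^B=g^B_j\,a_j^\T y$. The inner product with $y$ gives $\sum_j\tilde g^B_j=1$. By Cramer's rule,
\begin{equation}\label{eq:bary}
(Xw)_B=\sum_{j\in B}|\tilde g^B_j|\,w'_B\ \ge\ w'_B .
\end{equation}
Combining the two inequalities,
\[
\lambda_e^2\|w\|^2\ \ge\ \|Xw\|^2\ \ge\ (w')^\T Xw\ \ge\ (n-1)\|w\|^2 .
\]

Suppose that $\lambda_e^2=n-1$. Then the middle inequality is an equality, so $Xw=w'$. By \eqref{eq:bary}, $\tilde g^B\ge0$ for every $B\in\cB$. Given $j\ne e$, take a circuit $C$ containing $e$ and $j$, and extend $C-e$ to a basis $B$. Then $B\in\cB$ and $g^B_j\ne0$, so $a_j^\T y$ has the sign of $g^B_j$. This sign does not depend on the bounded region that we chose. Hence there is only one bounded region, so $\beta=1$ and $A$ is series--parallel.
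\end{proof}

\begin{lemma}[Nesterenko \cite{nesterenko}]\label{lem:sp}
If $A$ is series--parallel, then $\bchi(AD)\le\sqrt n$ for some positive diagonal $D$.
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_n>0$ sum to one, and let $U=\operatorname{diag}(\mu)$, with principal submatrices $U_J$. Call $A$ \emph{balanced} for $\mu$ if $AUA^\T\preceq A_BA_B^\T$ for every basis $B$. Equivalently,
\begin{equation}\label{eq:balanced}
\bigl\|(I-U_B)^{-1/2}\,T_B\,U_{B^c}^{1/2}\bigr\|\le1\qquad\text{for every basis }B .
\end{equation}
We show by induction on $n$ that, for every $\mu$, some positive column scaling of $A$ is balanced. The lemma is the case $\mu_j=1/n$.

First we check that this property is preserved by duality. Let the rows of $A^*$ form a basis of $\ker A$. The bases of $A^*$ are the sets $B^c$, with tableaux $-T_B^\T$, and we may take $(AD)^*=A^*D^{-1}$. Put $E=(U(I-U))^{-1/2}$. The matrix in \eqref{eq:balanced} for $A^*E$ and $B^c$ is the negative transpose of the one for $A$ and $B$. So $A$ has a balanced scaling if and only if $A^*$ does.

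If $n=2$, scale the two entries of $A$ to $\pm1$. Now let $n\ge3$. Duality preserves the series--parallel class and exchanges doubling with subdividing \cite{oxley}. We may therefore assume that $a_n$ is parallel to $a_{n-1}$ and that $A'=[a_1,\dots,a_{n-1}]$ is series--parallel. Scale $A'$ to be balanced for $(\mu_1,\dots,\mu_{n-2},\mu_{n-1}+\mu_n)$, and then scale $a_n$ to equal $\pm a_{n-1}$. A basis of $A$ contains at most one of these two columns. Each inequality $AUA^\T\preceq A_BA_B^\T$ is thus one of the inequalities already established for $A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $AD$ has the same bases as $A$. The chain of inequalities follows from \eqref{eq:kappa-chi} and Lemmas~\ref{lem:upper} and~\ref{lem:lower} applied to $AD$. If $A$ is series--parallel, take $D$ from Lemma~\ref{lem:sp} and choose $P$ so that $PAD$ has orthonormal rows. Then $\kappa(PAD)=\sqrt n$ by \eqref{eq:kappa-chi}. Otherwise Lemma~\ref{lem:lower} gives $1+\lambda_e^2>n$, and $\lambda_e$ does not depend on $P$ or $D$.
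\end{proof}

\section{Lower bounds from the sparsity pattern}\label{app:pattern}

\begin{lemma}\label{lem:path}
Every induced path in the sparsity graph has at most $4\kr(A)$ vertices.
\end{lemma}

\begin{proof}
Suppose the path has $t$ vertices. Since $\kr(A)\ge1$, we may assume $t\ge3$. Let $d=\lfloor(t-1)/2\rfloor$, and let $v_0,\dots,v_{2d}$ be consecutive vertices of the path. Let $\alpha_k\in(0,\|A\|]$ be the absolute value of the entry on the edge $v_{k-1}v_k$.

The vertex sets $\{v_0,\dots,v_{2d-1}\}$ and $\{v_1,\dots,v_{2d}\}$ define two $d\times d$ submatrices of $A$. Because the path is induced, permutations, transposition and sign changes of rows and columns turn them into upper bidiagonal matrices $F$ and $F'$ with
\[
F_{kk}=\alpha_{2k-1},\quad F_{k,k+1}=-\alpha_{2k},\qquad
F'_{kk}=\alpha_{2k},\quad F'_{k,k+1}=-\alpha_{2k+1}.
\]
Their inverses are upper triangular, and for $i\le j$,
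\[
(F^{-1})_{ij}=\frac{\prod_{k=i}^{j-1}\alpha_{2k}}{\prod_{k=i}^{j}\alpha_{2k-1}},\qquad
(F'^{-1})_{ij}=\frac{\prod_{k=i}^{j-1}\alpha_{2k+1}}{\prod_{k=i}^{j}\alpha_{2k}} .
\]
The product of these two positive numbers is $1/(\alpha_{2i-1}\alpha_{2j})\ge\|A\|^{-2}$, so their sum is at least $2/\|A\|$. Summing over $i\le j$ and using \eqref{eq:formulas},
\[
\frac{d(d+1)}{\|A\|}\le\mathbf 1^\T(F^{-1}+F'^{-1})\mathbf 1\le\frac{2d}{\Hr(A)} .
\]
Hence $t\le2(d+1)\le4\kr(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
(i) Normalize $\|A\|=1$, and let $\hat A$ be $A$ with the $m$ unit vectors appended as columns. Each column $a_j$ forms a circuit with the unit vectors indexed by its support. A circuit cannot meet both sides of a decomposition, and $G$ is connected, so $\hat A$ is indecomposable. By Theorem~\ref{thm:main}, some tableau of $\hat A$ has norm at least $\sqrt{m+n-1}$.

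The basis of unit vectors has tableau $A$, of norm one. Any other basis consists of columns $J$ of $A$ and the unit vectors indexed by $I^c$, where $A_{IJ}$ is nonsingular. Its tableau is
\[
\begin{pmatrix}\mathrm{Id}\\-A_{I^cJ}\end{pmatrix}A_{IJ}^{-1}\begin{pmatrix}\mathrm{Id}&A_{IJ^c}\end{pmatrix}
+\begin{pmatrix}0&0\\0&A_{I^cJ^c}\end{pmatrix},
\]
which has norm at most $\sqrt2\cdot\kr(A)\cdot\sqrt2+1$. Thus $\sqrt{m+n-1}\le2\kr(A)+1$.

(ii) Delete the $n_\Delta$ vertices of degree greater than $\Delta$, and call the remaining graph $G'$. Then $\td(G)\le n_\Delta+\td(G')$. Let $t$ be the largest number of vertices in an induced path of $G'$. Such a path is also induced in $G$, so $t\le4\kr(A)$ by Lemma~\ref{lem:path}. It remains to prove $\td(G')\le\Delta t$.

Let $v_1,\dots,v_k$ be an induced path in $G'$. Let $C$ be a connected set of vertices, disjoint from the path, such that $v_k$ has a neighbor in $C$ and no other $v_i$ does. We claim that $\td(G'[C])\le\Delta(t-k)$, and argue by induction on $|C|$. Let $W$ be the set of neighbors of $v_k$ in $C$, so $1\le|W|\le\Delta$. Every vertex of $W$ extends the induced path, so $k<t$. Since $C$ is connected, each component $C'$ of $C\setminus W$ has a neighbor $v_{k+1}\in W$. The path $v_1,\dots,v_{k+1}$ and the set $C'$ satisfy the hypotheses of the claim. Therefore
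\[
\td(G'[C])\le|W|+\Delta(t-k-1)\le\Delta(t-k).
\]
Finally, remove any vertex $v_1$ from a component of $G'$ and apply the claim with $k=1$ to each of the resulting pieces. This gives $\td(G')\le1+\Delta(t-1)\le\Delta t$ whenever $G'$ is nonempty, and the empty case is trivial.
\end{proof}

\end{document}
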